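# Tight Linear-Time Approximation Schemes for Discrete Clustering in any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give randomized $(1+\varepsilon)$-approximation algorithms for discrete $k$-means and discrete $k$-median on $n$ points in $\mathbb R^d$ that run in time
$$(k/\varepsilon)^{O(1)}\,nd\;+\;k^{O(k/\varepsilon^2)}.$$
The exponent is optimal up to a constant factor: under Gap-ETH there is a constant $c>0$ for which time $k^{ck/\varepsilon^2}(nd)^{O(1)}$ is impossible for either problem. This sharpens the bound $2^{(k/\varepsilon)^{O(1)}}nd$ of Kumar, Sabharwal and Sen for discrete $k$-means and covers the discrete $k$-median problem that they left open. It also separates discrete from continuous $k$-means. The method needs a single condition on the cost function, and it allows weights, prescribed sets of centers and higher powers of the distance.

## 1 Introduction

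A clustering summarizes a data set by a few representatives. For a set $P$ of $n$ points in $\mathbb R^d$, the *$k$-means problem* asks for a set $C$ of $k$ centers minimizing $\sum_{p\in P}\min_{c\in C}\|p-c\|^2$. The *$k$-median problem* is the same without the square. In the *continuous* versions a center may be any point of $\mathbb R^d$. In the *discrete* versions it must be an input point, or more generally a member of a given finite set. The discrete versions arise whenever a representative has to be an actual document, image or site.

Kumar, Sabharwal and Sen [18] proved that $k$-means, $k$-median and discrete $k$-means can be $(1+\varepsilon)$-approximated in time $2^{(k/\varepsilon)^{O(1)}}nd$. They asked whether their framework extends to discrete $k$-median, and whether clustering is possible in time $2^{O(k/\varepsilon)}nd$. This paper determines the exponent for the two discrete problems.

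### 1.1 Related work

For continuous $k$-means, Feldman, Monemizadeh and Sohler [12] obtained time $O(ndk)+d(k/\varepsilon)^{O(1)}+2^{\tilde O(k/\varepsilon)}$. Jaiswal, Kumar and Yadav [15] reached the same exponent by $D^2$-sampling. Building on [7], Karthik and Minzer [17] ruled out time $2^{(k/\varepsilon)^{1-\beta}}(nd)^{O(1)}$ for both continuous problems and every $\beta>0$, assuming Almost ETH. They record $2^{\tilde O(k/\varepsilon^2)}(nd)^{O(1)}$ as the best bound for continuous $k$-median.

For both discrete problems, Cohen-Addad and Li [8] gave approximation schemes that also handle capacities. Faster bounds follow by combining known tools.

- The rounding step of [18] turns a continuous 1-mean of accuracy $\varepsilon^2$ into a discrete one of accuracy $O(\varepsilon)$. It can be attached to later sampling schemes.
- Coresets of size independent of $n$ and $d$ [27, 14] are valid for all center sets. So they already imply a near-linear scheme for discrete $k$-median.
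- Such a coreset can be followed by a terminal embedding [23] into $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions and a net.

We therefore regard $2^{\tilde O(k/\varepsilon^2)}$ as the dependence to beat. Each of these routes leaves a factor of at least $\log(k/\varepsilon)$ in the exponent. We know of no earlier lower bound with exponent quadratic in $1/\varepsilon$.

Random projection to $O_\varepsilon(\log k)$ dimensions preserves the continuous problems [20], whereas the known bounds for discrete centers depend on the doubling dimension of the input [16]. Some restriction on the cost is necessary. Under standard assumptions, there is no approximation scheme parameterized by $k$ for general metrics [6], or for discrete Euclidean $k$-center [1].

| Discrete problem | Result | Reference |
|---|---|---|
| $k$-means | $2^{(k/\varepsilon)^{O(1)}}nd$ | [18] |
| both | $(k\varepsilon^{-1}\log n)^{k\varepsilon^{-O(1)}}n^{O(1)}$ | [8] |
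| both | dependence $2^{\tilde O(k/\varepsilon^2)}$ | combining [18, 12, 14, 23] |
| both | $(k/\varepsilon)^{O(1)}nd+k^{O(k/\varepsilon^2)}$ | Corollary 5.2 |
| both | no $k^{ck/\varepsilon^2}(nd)^{O(1)}$, under Gap-ETH | Theorem 7.4 |

*Figure 1: $(1+\varepsilon)$-approximation of discrete $k$-means and $k$-median in arbitrary dimension.*

### 1.2 Our results and techniques

Our algorithm spends $(k/\varepsilon)^{O(1)}nd$ time to shrink the set of allowed centers to a *shortlist* of $k^{O(1/\varepsilon^2)}$ points. It then compares all $k$-subsets of the shortlist on a small sample. The exponential term is thus additive, and its base does not involve $\varepsilon$. For fixed $k$ it is $2^{O(1/\varepsilon^2)}$.

To build the shortlist, we hash each allowed center to $O(\varepsilon^{-2}\log k)$ bits and keep one center per hash value. Hashing alone is not enough, since among $n$ centers many useless ones may collide with an optimal one. So each center is first compared with the vector decoded from its own hash, and is discarded if the two disagree. Only the $k$ optimal centers need to pass this test, which is why the hash can be short. Any two centers that pass it and collide are interchangeable.

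Several ingredients are borrowed. The hash is the random hyperplane sketch [5], decoded linearly as in [25]; see [3] for optimal sketches of inner products. Small sets of candidate centers go back to Matoušek [22], and lists that serve an arbitrary partition to [9, 4]. Tolerating a small fraction of distorted pairs is an idea of [20]. The final comparison is sensitivity sampling [19, 11], and $k$-median is handled through Schoenberg's embedding [26]. The new parts are the certified shortlist and the reduction that shows its exponent to be right.

The lower bound matches the algorithm for every sufficiently large fixed $k$, and for growing $k$ as long as $\log k=O(1/\varepsilon^2)$. We claim no improvement for the continuous problems.

Section 2 defines the class of problems. Section 3 develops the hash and its test, and Section 4 gives the general algorithm. Sections 5 and 6 contain the applications. Section 7 proves the lower bound, and Section 8 lists what remains open.

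## 2 Clustering Problems

An instance consists of a finite set $P$ of *clients* with positive integer weights $w_p$, a nonempty finite set $F$ of *facilities*, and a distance $\rho$ on $P\cup F$. Let $n=|P\cup F|$, and fix a constant $z\ge2$. We seek a nonempty set $C\subseteq F$ of at most $k$ facilities minimizing
$$\mathtt{cost}(C)=\sum_{p\in P}w_p\,\rho(p,C)^z,\qquad\text{where }\rho(p,C)=\min_{c\in C}\rho(p,c).$$
The discrete problems of [18] have $F=P$. We require one condition.

> ***Embedding Property:*** There is a map $\psi$ from $P\cup F$ into a Euclidean space such that $\rho(a,a')=\|\psi(a)-\psi(a')\|$ for all $a,a'$.

The algorithm is not given $\psi$ and only evaluates $\rho$. In Section 4 we identify each point with its image. Inner products of differences are then available through
$$2\langle a-b,\,a'-b'\rangle=\rho(a,b')^2+\rho(b,a')^2-\rho(a,a')^2-\rho(b,b')^2. \tag{1}$$

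Throughout, $k\ge2$ and $0<\varepsilon<1$. Logarithms are binary, $\tau_+=\max(\tau,0)$, and hidden constants may depend on $z$. We count real arithmetic operations, including fixed powers and draws of uniform and Gaussian numbers.

We start from a crude solution found by *$D^z$-sampling* [2]. The first point is drawn from $P$ with probability proportional to $w_p$. Each later point is drawn with probability proportional to $w_p\,\rho(p,B)^z$, where $B$ is the set drawn so far. The process stops early if all these numbers vanish.

**Lemma 2.1.** [29] *For each $z\ge1$ there is a constant $A_z\ge1$ such that, in any metric space, $2k$ rounds of $D^z$-sampling give a set whose expected cost is at most $A_z$ times the cost of the best $k$ centers in that space.*

We call the points of the resulting set $B$ *anchors*. Put $\Gamma=100A_z$. By Markov's inequality, with probability at least $0.99$,
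$$X:=\mathtt{cost}(B)\le\Gamma\cdot\mathtt{cost}(C)\quad\text{for all nonempty }C\subseteq F\text{ with }|C|\le k. \tag{2}$$

## 3 Certified Signatures

The main idea is easiest to see when all clients and facilities are unit vectors. Then $\|u-v\|^2=2-2\langle u,v\rangle$, so a facility $v$ matters only through its inner products with the clients. In this section we describe these inner products with few bits, in a way that can be checked.

Let $0<\alpha<1$. Let $\nu$ be a finitely supported distribution on unit vectors of a Euclidean space, and let $T$ be a set of at most $4k^2$ unit vectors in the same space. Put
$$m=\left\lceil\left(\frac{100\,z\,2^{z+1}k}{\alpha^{z}}\right)^{2}\right\rceil,\qquad q=\lceil z+3\log k+9\rceil,\qquad t=\left\lceil \frac{36q}{\alpha^2}\right\rceil .$$
Draw $u_1,\dots,u_m$ independently from $\nu$, and let $H$ be the span of these vectors and of $T$. Then draw independent standard Gaussian vectors $g_1,\dots,g_t$ in $H\oplus\mathbb R$.

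For a unit vector $v$ with orthogonal projection $v_H$ onto $H$, let
$$\bar v=\left(v_H,\sqrt{1-\|v_H\|^2}\right)\in H\oplus\mathbb R.$$
This is a unit vector, and $\langle u,\bar v\rangle=\langle u,v\rangle$ for all $u\in H$.

**Definition 3.1.** *The* signature *of $v$ is the sequence of signs $s_j=\operatorname{sgn}\langle g_j,\bar v\rangle\in\{-1,1\}$, $1\le j\le t$. Its* decoding *is $\hat v=\frac{\sqrt{\pi/2}}{t}\sum_j s_jg_j$. We call $v$* certified *if*

(a) *$|\langle u,\bar v-\hat v\rangle|\le\alpha$ for all $u\in T$, and*

(b) *$\frac1m\sum_{i=1}^m\big(|\langle u_i,\bar v-\hat v\rangle|-\alpha\big)_+^z\le\alpha^z/k$.*

**Lemma 3.2.** *For any $u_1,\dots,u_m$, a fixed unit vector $v$ is certified with probability at least $1-\frac1{100k}$ over $g_1,\dots,g_t$.*

*Proof.* Fix a unit vector $u\in H$. Let $Y_j=s_j\langle g_j,u\rangle$ and $e=\langle u,\hat v-\bar v\rangle$. Splitting $g_j$ into its components along and orthogonal to $\bar v$ gives $\mathbb E Y_j=\sqrt{2/\pi}\,\langle u,\bar v\rangle$. Hence
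$$e=\frac{\sqrt{\pi/2}}{t}\sum_j(Y_j-\mathbb EY_j).$$
Let $\epsilon_j$ be independent uniform signs. Comparing with an independent copy of the $Y_j$ shows that
$$\Big\|\sum_j(Y_j-\mathbb EY_j)\Big\|_{L^q}\le2\Big\|\sum_j\epsilon_jY_j\Big\|_{L^q}.$$
The sign $\epsilon_js_j$ is uniform and independent of $g_j$, so the variables $\epsilon_jY_j$ are independent standard Gaussians. The right side is therefore at most $2\sqrt{tq}$. It follows that $\|e\|_{L^q}\le\sqrt{2\pi q/t}\le\alpha/2$, that is, $\mathbb E(|e|/\alpha)^q\le2^{-q}$.

By Markov's inequality, (a) fails with probability at most $4k^22^{-q}$. Since $q\ge z$, we have $(|e|-\alpha)_+^z\le\alpha^z(|e|/\alpha)^q$, so (b) fails with probability at most $k2^{-q}$. As $2^q\ge512k^3$, the sum is at most $1/(100k)$. □

The next lemma holds for all pairs at once. This keeps the number of facilities out of our bounds.

**Lemma 3.3.** *With probability at least $0.99$ over $u_1,\dots,u_m$, the following holds for every choice of $g_1,\dots,g_t$. If $v$ and $v'$ are certified and have the same signature, then $h=v-v'$ satisfies*
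$$|\langle u,h\rangle|\le2\alpha\ \text{ for all }u\in T,\qquad\quad \mathbb E_{u\sim\nu}\big(|\langle u,h\rangle|-2\alpha\big)_+^z\le(3\alpha)^z/k .$$

*Proof.* Let $\Phi(\tau)=(|\tau|-2\alpha)_+^z$, which is $z2^{z-1}$-Lipschitz on $[-2,2]$. Consider
$$G=\sup_{\|h\|\le2}\Big(\mathbb E_{u\sim\nu}\Phi(\langle u,h\rangle)-\frac1m\sum_i\Phi(\langle u_i,h\rangle)\Big).$$
Taking $h=0$ shows that $G\ge0$. The symmetrization and contraction inequalities [28, Lemmas 26.2 and 26.9] give the first two steps of
$$\mathbb E G\le\frac2m\,\mathbb E\sup_{\|h\|\le2}\sum_i\epsilon_i\Phi(\langle u_i,h\rangle)\le\frac{z2^z}m\,\mathbb E\sup_{\|h\|\le2}\Big\langle\sum_i\epsilon_iu_i,\,h\Big\rangle\le\frac{z2^{z+1}}{\sqrt m}.$$
The last step uses $\mathbb E\|\sum_i\epsilon_iu_i\|^2=m$. So $G\le\alpha^z/k$ with probability at least $0.99$. Assume that this happens.

Equal signatures have the same decoding $\hat v$. Thus, for $u\in H$,
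$$\langle u,h\rangle=\langle u,\bar v-\hat v\rangle-\langle u,\bar v'-\hat v\rangle .$$
Condition (a) now gives the first conclusion. Condition (b) and Minkowski's inequality give $\frac1m\sum_i\Phi(\langle u_i,h\rangle)\le(2\alpha)^z/k$. Adding $G$ gives the second conclusion. □

## 4 A General Algorithm for Discrete Clustering

### 4.1 Outline

For a client or facility $a$, let $b(a)$ be its nearest anchor, with ties broken in a fixed order. For a client $p$, put $x_p=\|p-b(p)\|$, so that $X=\sum_pw_px_p^z$. Let $u_p=(p-b(p))/x_p$, or $u_p=0$ if $x_p=0$.

A facility $c$ is described by its anchor $b=b(c)$, its *radius* $D=\|c-b\|$ and, if $D>0$, its *direction* $(c-b)/D$. There are at most $2k$ anchors, and Section 3 takes care of the directions.

The radii may range over arbitrarily many scales. However, a facility of radius $D$ can be much better than the facility closest to $b$ only for clients whose distance from $b$ is comparable to $D$. If such clients matter, then an anchor or a sampled client lies at that scale. This leaves few scales to consider.

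### 4.2 The Algorithm

Figure 2 builds the shortlist, and Figure 3 selects the centers from it.

> **Procedure Shortlist**$(P,F,k,\varepsilon)$
>
> 1. Put $\alpha=\varepsilon/(100z\Gamma)$. Compute the anchors $B$ as in Lemma 2.1.
> 2. Draw a sample $Q$ of $m$ independent clients from the distribution $\nu(p)=w_px_p^z/X$.
> 3. Set up signatures as in Section 3. Use the sampled vectors $u_p$, $p\in Q$, and the set $T$ of all vectors $(b-b')/\|b-b'\|$ for distinct anchors $b,b'$.
> 4. For each facility $c$, with anchor $b$ and radius $D$:
>    - (a) Call $c$ *supported* if some $a\in B\cup Q$ satisfies $\alpha D/2<\|a-b\|<2D/\alpha$.
>    - (b) Discard $c$ if it is not supported or if its direction is not certified.
>    - (c) Otherwise label $c$ with $b$, the first such $a$, the integer $\lfloor\log_{1+\alpha}(D/\|a-b\|)\rfloor$, and the signature of its direction.
> 5. Return the set $L$ consisting of one facility for each label that occurs, together with a nearest facility in $F$ to each anchor.

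*Figure 2: The shortlist procedure.*

> **Algorithm Discrete-Clustering**$(P,F,k,\varepsilon)$
>
> 1. Let $L=$ **Shortlist**$(P,F,k,\varepsilon/5)$, and keep its anchors.
> 2. Let $W_b$ be the total weight of the clients $p$ with $b(p)=b$. Put $\sigma_p=x_p^z/X+1/W_{b(p)}$ and $\Sigma=\sum_pw_p\sigma_p$.
> 3. Draw a sample $R$ of $\Theta(k^3\varepsilon^{-2}\log(2|L|))$ independent clients with probabilities $w_p\sigma_p/\Sigma$.
> 4. Among the nonempty sets $C\subseteq L$ with $|C|\le k$, return one minimizing $\frac{\Sigma}{|R|}\sum_{p\in R}\rho(p,C)^z/\sigma_p$.

*Figure 3: The discrete clustering algorithm.*

If $X=0$, we take $Q$ empty, omit condition (b) of Definition 3.1, and read $x_p^z/X$ as $0$. Lemma 3.2 and the first conclusion of Lemma 3.3 remain valid. Nothing else from Section 3 is needed in this case.

### 4.3 Analysis and Proof of Correctness

**Lemma 4.1.** ***Shortlist*** *returns at most $k^{O(1/\varepsilon^2)}$ facilities. It uses $(k/\varepsilon)^{O(1)}n$ operations and evaluations of $\rho$.*

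*Proof.* The integer in a label takes $O(\alpha^{-1}\log(1/\alpha))$ values. So there are at most $2k(2k+m)\cdot O(\alpha^{-2})\cdot2^t$ labels. Here $m=(k/\varepsilon)^{O(1)}$ and $t=O(\varepsilon^{-2}\log k)$. Since $k\ge2$, the size bound follows.

Steps 1 and 2 take $O((k+m)n)$ operations and evaluations. By (1) we can compute the Gram matrix of the $m+|T|$ vectors spanning $H$. Gram–Schmidt orthogonalization then expresses an orthonormal basis of $H$ in terms of these vectors.

For a facility with direction $v$, identity (1) gives the inner products of $v$ with the spanning vectors, and hence the coordinates of $\bar v$. Its signature, its test and its label therefore cost $(k/\varepsilon)^{O(1)}$. Labels have $(k/\varepsilon)^{O(1)}$ bits and are stored in a trie. □

The shortlist serves any fixed solution, even one that does not assign clients to their nearest centers.

**Theorem 4.2.** *Fix a partition $P_1,\dots,P_k$ of $P$ and facilities $c_1,\dots,c_k$, and let $Z=\sum_i\sum_{p\in P_i}w_p\|p-c_i\|^z$. With probability at least $0.96$, inequality (2) holds and the output $L$ of* **Shortlist**$(P,F,k,\varepsilon)$ *contains facilities $c_1',\dots,c_k'$ with*
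$$Z':=\sum_i\sum_{p\in P_i}w_p\|p-c_i'\|^z\le(1+\varepsilon)Z .$$

*Proof.* Let $b_i$ and $D_i$ be the anchor and radius of $c_i$. Define the ring
$$A_i=\{p\in P:\ \alpha D_i<\|p-b_i\|<D_i/\alpha\},$$
which does not depend on $Q$. We assume the following four events.

1. Inequality (2) holds. In particular, $X\le\Gamma Z$.
2. The conclusion of Lemma 3.3 holds.
3. Every $c_i$ with $D_i>0$ has a certified direction.
4. The sample $Q$ meets every ring $A_i$ with $\nu(A_i)\ge\alpha^z/k$.

Each event fails with probability at most $0.01$. For the third, this is Lemma 3.2 and a union bound. For the fourth, one such ring is missed with probability at most $(1-\alpha^z/k)^m\le k/(m\alpha^z)\le1/(100k)$.

For $p\in P_i$, write $r_p=\|p-c_i\|$ and $y_p=x_p+r_p$.

**Claim 4.3.** *For each $i$ there are a facility $c_i'\in L$ and numbers $\xi_p\ge0$, $p\in P_i$, such that*
$$\|p-c_i'\|^2\le r_p^2+20\alpha y_p^2+\frac{x_p^2\xi_p^2}{\alpha}\quad\text{for all }p\in P_i, \tag{3}$$
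$$\sum_{p\in P_i}w_px_p^z\xi_p^z\le\frac{(4\alpha)^zX}{k}. \tag{4}$$

*Proof.* Inequality (4) is trivial when $X=0$. We drop the index from $c_i$, $b_i$ and $D_i$, and put $\ell_p=\|p-b\|$. Since $b$ is the anchor nearest to $c$, we have $D\le\|c-b(p)\|\le y_p$ for $p\in P_i$. With the triangle inequality through $c$, this gives
$$D\le y_p,\qquad \ell_p\le2y_p,\qquad\|b(p)-b\|\le2y_p. \tag{5}$$

*Case 1: $c$ is supported.* Then $D>0$, and $c$ receives a label by the third event. Let $c'\in L$ have the same label. Write $c=b+Dv$, $c'=b+D'v'$ and $h=v-v'$. Equality of the labels gives $|D'-D|\le\alpha D$, and Lemma 3.3 applies to $h$.

Expanding the squares and using $p-b=(b(p)-b)+x_pu_p$, we get
$$\|p-c'\|^2-r_p^2=(D'^2-D^2)-2(D'-D)\langle p-b,v'\rangle+2D\langle b(p)-b,h\rangle+2Dx_p\langle u_p,h\rangle .$$
By (5), the first two terms are at most $3\alpha y_p^2$ and $4\alpha y_p^2$. The vector $b(p)-b$ is zero or a multiple of a vector in $T$, so the third term is at most $8\alpha y_p^2$.

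Set $\xi_p=(|\langle u_p,h\rangle|-2\alpha)_+$. The last term is at most
$$4\alpha y_p^2+2y_px_p\xi_p\le5\alpha y_p^2+x_p^2\xi_p^2/\alpha .$$
Adding the four bounds gives (3). The second conclusion of Lemma 3.3, multiplied by $X$, gives (4).

*Case 2: $c$ is not supported.* Let $c'\in L$ be a facility nearest to $b$. Then $\|c'-b\|\le D$, so
$$\|p-c'\|^2-r_p^2=\|c'-b\|^2-D^2+2\langle p-b,c-c'\rangle\le4\ell_pD .$$
If $p\notin A_i$, then $4\ell_pD\le4\alpha\max(\ell_p,D)^2\le16\alpha y_p^2$. So (3) holds with $\xi_p=0$.

If $p\in A_i$, then $\|b(p)-b\|\le x_p+\ell_p\le2\ell_p<2D/\alpha$. The anchor $b(p)$ does not support $c$, which forces $\|b(p)-b\|\le\alpha D/2<\ell_p/2$. Hence $x_p\ge\ell_p/2$, and
$$4\ell_pD\le4\ell_p^2/\alpha\le16x_p^2/\alpha .$$
So (3) holds with $\xi_p=4$.

Finally, any point of $Q\cap A_i$ would support $c$. The fourth event therefore gives $\nu(A_i)<\alpha^z/k$, and (4) follows. This proves the claim. □

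Apply Minkowski's inequality in the weighted $\ell_{z/2}$ norm to (3), over all clients, and sum (4) over $i$. We obtain
$$Z'^{\,2/z}\le Z^{2/z}+20\alpha\big(X^{1/z}+Z^{1/z}\big)^2+16\alpha X^{2/z}\le(1+96\Gamma\alpha)\,Z^{2/z}.$$
Since $96\Gamma\alpha\le\varepsilon/z$, we conclude that $Z'\le e^{\varepsilon/2}Z\le(1+\varepsilon)Z$. This proves Theorem 4.2. □

It remains to justify the comparison in Figure 3.

**Lemma 4.4.** *Fix $B$ and $L$, and suppose that (2) holds. With probability at least $0.99$, every estimate in Step 4 of Figure 3 lies within $(1\pm\varepsilon/5)\,\mathtt{cost}(C)$.*

*Proof.* Fix $C$. For each client $p$ with anchor $b$, we have $\rho(b,C)^z\le2^{z-1}(x_p^z+\rho(p,C)^z)$. Summing over these clients with their weights gives
$$W_b\,\rho(b,C)^z\le2^{z-1}(X+\mathtt{cost}(C))\le2^z\Gamma\,\mathtt{cost}(C).$$
Consequently every client satisfies
$$\rho(p,C)^z\le2^{z-1}\big(x_p^z+\rho(b(p),C)^z\big)\le4^z\Gamma\,\sigma_p\,\mathtt{cost}(C).$$
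Also $\Sigma\le1+|B|\le3k$. The estimate is thus an average of $|R|$ independent variables with mean $\mathtt{cost}(C)$ and values in $[0,\ 3k\,4^z\Gamma\,\mathtt{cost}(C)]$.

By Hoeffding's inequality, it leaves the stated range with probability at most $2\exp(-\Omega(|R|\varepsilon^2/k^2))$. There are at most $|L|^k$ sets $C$. A union bound finishes the proof if the constant in the size of $R$ is large enough. □

These pieces give the main theorem.

**Theorem 4.5.** *On every instance with the Embedding Property,* **Discrete-Clustering** *returns a $(1+\varepsilon)$-approximate solution with probability at least $0.95$. It uses $(k/\varepsilon)^{O(1)}n$ evaluations of $\rho$ and $(k/\varepsilon)^{O(1)}n+k^{O(k/\varepsilon^2)}$ further operations.*

*Proof.* Apply Theorem 4.2 to an optimal solution, and then apply Lemma 4.4. With probability at least $0.95$, the approximation ratio is at most $(1+\varepsilon/5)^2/(1-\varepsilon/5)\le1+\varepsilon$.

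By Lemma 4.1, Step 1 is within the stated bounds and $|R|=(k/\varepsilon)^{O(1)}$. We tabulate the $|R||L|\le|R|n$ distances between $R$ and $L$ once. Step 4 then takes $O(k|R|\,|L|^k)=k^{O(k/\varepsilon^2)}$ operations. □

## 5 Discrete $k$-means and $k$-median Clustering

Now let $P,F\subset\mathbb R^d$. Discrete $k$-means is the case $\rho(a,a')=\|a-a'\|_2$ and $z=2$. For $k$-median we use the following classical fact, whose short proof we include.

**Lemma 5.1.** [26] *On any finite subset of $\mathbb R^d$, the distances $\sqrt{\|a-a'\|_2}$ and $\sqrt{\|a-a'\|_1}$ have the Embedding Property.*

*Proof.* For real $x$, define $I_x(\tau)=\mathbf 1[\tau<x]-\mathbf 1[\tau<0]$. Then $\int(I_x-I_{x'})^2\,d\tau=|x-x'|$. Applying this to each coordinate settles the $\ell_1$ case.

For a standard Gaussian vector $g$, we have $\mathbb E|\langle g,a-a'\rangle|=\sqrt{2/\pi}\,\|a-a'\|_2$. So in the $\ell_2$ case we map $a$ to the square-integrable function $(g,\tau)\mapsto(\pi/2)^{1/4}I_{\langle g,a\rangle}(\tau)$. In both cases, finitely many images span a Euclidean space. □

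**Corollary 5.2.** *Discrete $k$-means and discrete $k$-median on $n$ points in $\mathbb R^d$ can be $(1+\varepsilon)$-approximated, with probability at least $0.95$, in time*
$$(k/\varepsilon)^{O(1)}nd+k^{O(k/\varepsilon^2)} .$$
*The same holds with weighted clients, with any prescribed set of facilities, and for the costs $\|p-c\|_2^{\,y}$ and $\|p-c\|_1^{\,y}$ with any fixed $y\ge1$.*

*Proof.* Use Theorem 4.5 with a distance from Lemma 5.1 and $z=2y$. One evaluation takes $O(d)$ time. □

The total weight $W$ does not enter the bound, whereas the weighted algorithm of [18] has a factor $\log^kW$.

**Remark 5.3.** Lemma 5.1 also supplies the Random Sampling Procedure for discrete $k$-median requested in [18]. Given a sample $R$, return the input point $c$ minimizing $\sum_{p\in R}\|p-c\|_2$. Its image $\psi(c)$ is the one nearest to the centroid of $\psi(R)$. So this is the discrete 1-means procedure of [18, Theorem 6.3], carried out in the embedding.

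## 6 Constrained Clustering

Suppose that only certain partitions $(P_1,\dots,P_k)$ are allowed, for example those obeying bounds on the cluster sizes. Each part chooses a facility, and different parts may choose the same one. Such problems need not have the Closeness Property assumed in [18]. As in [9, 4], assume a routine that finds, in time $T_{\rm assign}$, the cheapest allowed partition for given $c_1,\dots,c_k$, together with its cost.

**Corollary 6.1.** *For the costs in Corollary 5.2, every such constrained problem can be $(1+\varepsilon)$-approximated with probability at least $0.96$ in time $(k/\varepsilon)^{O(1)}nd+k^{O(k/\varepsilon^2)}\,T_{\rm assign}$.*

*Proof.* Run the routine on every tuple in $L^k$ and keep the best result. Correctness is Theorem 4.2, applied to an optimal allowed partition and its facilities. The running time follows from Lemma 4.1. □

## 7 A Matching Lower Bound

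We use the randomized Gap Exponential Time Hypothesis [10, 21]. The bounded-occurrence form below follows from the usual one by the standard expander replacement [24].

> ***Gap-ETH:*** There are constants $\delta,\gamma\in(0,1)$ and an integer $\Delta$ for which the following task has no randomized $O(2^{\delta N})$-time algorithm with success probability $2/3$. The input is a CNF formula on $N$ variables. Each clause has at most three literals, on distinct variables, and each variable occurs in at most $\Delta$ clauses. One must distinguish satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses.

Like many hardness proofs for clustering, starting with [13], ours passes through a covering problem. The additional step is to make one center specify $\Theta(\varepsilon^{-2}\log k)$ variables. It selects $\Theta(\varepsilon^{-2})$ groups of $\Theta(\log k)$ variables and gives all these groups the same value.

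### 7.1 The Reduction

Let $k_0$ be a sufficiently large constant depending on $\gamma$ and $\Delta$. Take any $k\ge k_0$ with $k\log^2k\le N$, and put $\lambda=\lfloor\frac12\log k\rfloor$.

Greedily color the variables with $\chi=2\Delta+1$ colors so that the variables of each clause have distinct colors. Cut each color class into ordered *words* of $\lambda$ variables, the last one possibly shorter. The number $M$ of words satisfies $N\le M\lambda\le N+\chi\lambda\le2N$.

Put $k'=k-\chi2^\lambda$, $s=\lceil M/k'\rceil$ and $\eta=1/\sqrt s$. Since $k'\ge k/2$ and $M\ge k$, we have $M/k\le s\le3M/k$. Therefore
$$N\le ks\lambda\le6N,\qquad s\ge2\log k\ge\lambda,\qquad ks-M\le k+\chi\sqrt k\,s. \tag{6}$$

**The covering problem.** A *selector* is a triple $(a,i,S)$, where $a$ is a color, $i\in\{0,1\}^\lambda$ is a value, and $S$ is a set of at most $s$ words of color $a$. The *demands* are the words, each of weight $\lambda\Delta$, and the clauses, each of weight $1$. Their total weight $U$ is at most $3\Delta N$.

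The selector $(a,i,S)$ *covers* the words in $S$. It also covers each clause having a literal that becomes true when a word of $S$ is given the value $i$. Since $M\le ks$, the number of selectors is
$$J\le\chi2^\lambda(ek)^s=2^{O(N/k)}.$$

**The points.** Take orthonormal vectors $e_j$, one for each word $j$, and $f_{a,\beta,\sigma}$, one for each color $a$, position $\beta\le\lambda$ and bit $\sigma$.

- The selector $(a,i,S)$ gets the vector $\eta\sum_{j\in S}e_j-\lambda^{-1/2}\sum_\beta f_{a,\beta,1-i_\beta}$.
- The word $j$ gets the vector $e_j$.
- A literal stating that position $\beta$ of word $j$, of color $a$, equals $\sigma$ gets the vector $e_j+\eta\sqrt\lambda\,f_{a,\beta,\sigma}$. A clause gets the sum of the vectors of its literals.

Selectors have squared norm at most $2$. Demands have squared norm at most $6$, because $\lambda\le s$. Using one new coordinate shared by all selectors, raise their squared norms to exactly $2$. Using a new private coordinate for each demand, raise its squared norm to exactly $24$.

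The multiset $P=F$ contains each selector once, and $J\omega$ copies of each demand of weight $\omega$. Thus $d=O(N)$ and $n=O(N)\,2^{O(N/k)}$.

### 7.2 Analysis

**Claim 7.1.** *The squared distance between a selector and a demand is $26-2\eta$ if the selector covers the demand, and at least $26$ otherwise. Two different demands are at squared distance at least $36$. Two selectors are at squared distance at most $8$.*

*Proof.* The inner product of $(a,i,S)$ with the word $j$ is $\eta\,\mathbf 1[j\in S]$. A clause has at most one literal of color $a$, and its other literals contribute $0$ to the inner product. A literal $(j,\beta,\sigma)$ of color $a$ contributes
$$\eta\big(\mathbf 1[j\in S]-\mathbf 1[i_\beta\ne\sigma]\big).$$
So the inner product is $\eta$ for a covered demand, and at most $0$ otherwise. Two different demands have inner product at most $6$. The claim now follows from the values of the norms. □

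**Claim 7.2.** *If the formula is satisfiable, then at most $k$ selectors cover all demands. If every assignment violates at least $\gamma N$ clauses, then any family of at most $k$ selectors leaves weight at least $\gamma N/2$ uncovered.*

*Proof.* Given a satisfying assignment, group the words by color and value, padding the values of short words with zeros. Cut each group into as few sets of size at most $s$ as possible. This yields at most $M/s+\chi2^\lambda\le k$ selectors, and they cover every demand.

For the second part, suppose that the family leaves $\mu$ words uncovered. For each covered word, designate one selector covering it, and give the word that selector's value. Set the remaining variables arbitrarily.

There are at most $ks-(M-\mu)$ undesignated pairs of a selector in the family and one of its words. A violated clause can be covered only through such a pair, and each pair covers at most $\lambda\Delta$ clauses. By (6), the uncovered weight is at least
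$$\gamma N-\lambda\Delta(ks-M+\mu)+\lambda\Delta\mu\ \ge\ \gamma N-6\Delta N\Big(\frac1s+\frac{\chi}{\sqrt k}\Big).$$
This is at least $\gamma N/2$ when $k_0$ is large. □

**Lemma 7.3.** *Let $\varepsilon=\gamma\eta/(2100\Delta)$, so that $k\log k/\varepsilon^2=\Theta(N)$. A $(1+\varepsilon)$-approximate solution to discrete $k$-means, or to discrete $k$-median, on $P$ distinguishes the two kinds of formulas.*

*Proof.* The relation between $k$, $\varepsilon$ and $N$ follows from (6). Let $y=2$ for $k$-means and $y=1$ for $k$-median, and put $\theta=(26-2\eta)^{y/2}$. In both cases $\theta+\eta/6\le26^{y/2}\le26$. We divide all costs by $J$.

If the formula is satisfiable, Claims 7.1 and 7.2 give a solution of cost at most $\theta U+8\le86\Delta N$.

Otherwise, consider any $k$ centers from $P$. A demand that is not itself a center pays at least $\theta$ per unit of weight. It pays at least $\theta+\eta/6$ if no chosen selector covers it. The demands that are centers have total weight at most $k\lambda\Delta$. By Claim 7.2, the cost is at least
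$$\theta U+\frac{\gamma\eta N}{12}-26k\lambda\Delta .$$

By (6), $26k\lambda\Delta+8\le34k\lambda\Delta\le204\Delta\eta^2N$. This is at most $\gamma\eta N/24$ when $k_0$ is large, since $\eta^2\le1/(2\log k_0)$. So the two bounds differ by at least $\gamma\eta N/24$, which exceeds $\varepsilon\cdot86\Delta N$. □

The gap survives moving each point by a sufficiently small inverse polynomial in $nd$. The points may therefore be taken distinct, with rational coordinates of $O(\log(nd))$ bits.

**Theorem 7.4.** *Assume Gap-ETH. There is a constant $c>0$ such that, for every constant $A\ge1$, neither discrete $k$-means nor discrete $k$-median has a randomized $(1+\varepsilon)$-approximation algorithm with success probability at least $1/2$ and running time $O\big(k^{ck/\varepsilon^2}(nd)^A\big)$. This holds even for unweighted inputs with $F=P$, and for any single fixed $k$ that is sufficiently large in terms of $A$.*

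*Proof.* By Lemma 7.3 we can choose $c$, depending only on $\delta,\gamma,\Delta$, so that $k^{ck/\varepsilon^2}\le2^{\delta N/2}$ on our instances. Build the instance, run the algorithm twice, and compare the cost of the better solution with the threshold from Lemma 7.3.

This solves the Gap-ETH task with probability at least $3/4$, in time $2^{\delta N/2}N^{O(A)}2^{O(AN/k)}$. When $k$ is large in terms of $A$, this is $O(2^{\delta N})$, a contradiction. □

The threshold on $k$ must depend on $A$, since exhaustive search takes time $n^{k+O(1)}d$. The same proof applies when $k$ is any efficiently computable function of $N$ above that threshold with $k\log^2k\le N$. These choices run from constant $k$ up to $\log k=\Theta(1/\varepsilon^2)$.

## 8 Conclusions

Discrete $k$-means and discrete $k$-median have linear-time approximation schemes whose exponential term is $k^{O(k/\varepsilon^2)}$, and under Gap-ETH only the constant in this exponent can be improved in general. In particular, the bound $2^{O(k/\varepsilon)}nd$ proposed in [18] is out of reach for these two problems. So is the dependence $2^{\tilde O(k/\varepsilon)}$ known for continuous $k$-means.

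Our lower bound does not cover fixed $\varepsilon$ with $k$ tending to infinity, and we do not know whether time $k^{o(k)}(nd)^{O(1)}$ is possible there. We also made no attempt to minimize the polynomial in front of $nd$. It would be interesting to make it independent of $\varepsilon$ while keeping the additive term optimal.
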